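\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ve}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\suc}{succ}
\DeclareMathOperator{\pre}{pred}

\title{On the Structure and Computation of Equilibria\\ in Arbitrary Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $(n,m,b)$-\emph{aggregative game}, each of $n$ players picks one of at most $m$ actions, an aggregator maps the action profile to a $b$-bit outcome, and each player's payoff depends on her own action and the outcome. Anonymous games are the case in which the outcome is a histogram, and their approximation schemes rest on limit theorems and covers for Poisson multinomial distributions.

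We show that a short outcome is enough by itself. For an arbitrary aggregator and arbitrary payoffs, both given as black boxes, an $\ve$-Nash equilibrium can be found in randomized time $2^{b\cdot\poly(\log(nmb)/\ve)}$. We assume no symmetry, additivity, continuity or bound on a player's influence. This gives a quasi-polynomial time approximation scheme for all games with polynomially many outcomes, and the dependence of the exponent on $b$ is optimal up to logarithmic factors. The main tool is an isolation lemma that holds at every point of a polytope at once, and so makes an exact fixed point sparse.

In contrast, we prove that finding an $\ve$-\emph{well-supported} equilibrium is PPAD-hard for every constant $\ve<1/2$. This holds with four outcomes and a constant number of actions, where $\ve$-Nash equilibria can be found in polynomial time. Finally, we extend the approximation scheme to Bayesian games with independent private types.
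\end{abstract}

\section{Introduction}

Aggregative games model populations whose members affect one another only through a public statistic, such as a price, the load on a server, or the winner of an election. Formally, an $(n,m,b)$-aggregative game has $n$ players with action sets $A_i$ of size at most $m$, an outcome set $\Omega=\{0,1\}^b$, a possibly randomized \emph{aggregator} $f:A_1\times\dots\times A_n\to\Omega$, and payoff functions $u_i:A_i\times\Omega\to[0,1]$. At the profile $(a_1,\dots,a_n)$, player $i$ receives $u_i(a_i,f(a_1,\dots,a_n))$. We are interested in the regime where $b$ is much smaller than $n$, and we ask three questions.

\begin{enumerate}
\item Must such a game have an approximate equilibrium that can be described with roughly $b$ bits, instead of roughly $n$?
\item How quickly can an approximate equilibrium be found, and which properties of the aggregator does this require?
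\item Does the answer depend on the notion of approximation?
\end{enumerate}

\paragraph{Structure of Equilibria.}
The best understood case is that of anonymous games, where the players share $k$ actions and the outcome is their histogram. Under a mixed profile, the histogram has a Poisson multinomial distribution (PMD). Daskalakis, Kamath and Tzamos~\cite{DKT15} proved that every PMD is within total variation distance $\ve$ of a discretized Gaussian plus $\poly(k/\ve)$ further summands. The population thus splits into a bulk with few parameters and a few exceptions. Their proof depends on the outcome being a sum.

For other aggregators, the results we know of make every player negligible by assumption. Kearns and Mansour~\cite{KM02} allow a nonlinear real-valued aggregator, but require smooth payoffs and a small bound on each player's influence. Assumptions of the same kind appear in~\cite{AS13,CKRW15,LOW20}. Our first theorem finds a bulk and a few exceptions without such assumptions.

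\begin{theorem}[Structure]\label{thm:structure}
Every $(n,m,b)$-aggregative game has an $\ve$-Nash equilibrium of the following form. There is a distribution $Q$ on outcomes such that $\log Q$ is a constant plus a linear combination of $O(b\log^3(nm)/\ve^2)$ of the functions $u_i(a,\cdot)$. There is also a list of $O(b\log(nm)/\ve^5)$ player--action pairs. Every player who is not on the list plays a smoothed best response to $Q$. Every player on the list mixes that response with her listed actions.
\end{theorem}

\noindent The smoothed best response is specified in Definition~\ref{def:profile}, and Theorem~\ref{thm:struct} is a more detailed statement.

\paragraph{Computing Equilibria.}
Daskalakis and Papadimitriou~\cite{DP07,DP08} used covers of PMDs to give a polynomial-time approximation scheme for anonymous games with fixed $k$. Following~\cite{DKT15}, the running time was reduced to $n^{O(k^2)}\cdot 2^{O(k^{5k}\log^{k+2}(1/\ve))}$ in~\cite{DDKT16}, with a comparable bound in~\cite{DKS16}; see also~\cite{CDS17}. A separate line of work finds equilibria of small support by sampling~\cite{LMM03,BBP14}. It is quasi-polynomial for two players, but exponential in $n$.

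Both methods produce profiles that approximate \emph{every} equilibrium. For general aggregators this is out of reach. Let $f$ be the indicator of one hidden profile, and let every player's payoff be the outcome. Then approximating the best equilibrium, or listing profiles whose outcome distributions form a cover, takes exponentially many queries. Nevertheless, \emph{some} equilibrium can be found quickly.

\begin{theorem}[Computation]\label{thm:algorithm}
Let $L=\log(nmb/\ve)$. There is a randomized algorithm that, given oracle access to the aggregator and payoffs of an $(n,m,b)$-aggregative game, runs in time\footnote{We count real arithmetic at unit cost. By the stability bound in Fact~\ref{fact:softmax}, $\poly(b,L,1/\ve)$ bits of precision suffice.}
\[
2^{O\left(b\,(L^4/\ve^2+L^2/\ve^5)\right)}
\]
and outputs an $\ve$-Nash equilibrium with probability at least $9/10$. For fixed $m$ and $b$, time $(n/\ve)^{O(1/\ve^4)}$ suffices.
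\end{theorem}

We point out three consequences.
\begin{itemize}
\item Games with polynomially many outcomes and an efficiently computable aggregator have a quasi-polynomial time approximation scheme. These include anonymous games with any number of actions (given by their payoff tables), games on polynomially bounded weighted sums with discontinuous payoffs, and costly voting under any efficient voting rule.
\item If the aggregator takes values in $[0,1]^k$ and payoffs are $\lambda$-Lipschitz in the sup norm, then rounding gives $b=O(k\log(2+\lambda/\ve))$. The bounded-influence assumption of~\cite{KM02,CKRW15} can therefore be dropped, at the price of quasi-polynomial time.
\item Suppose the players form $k$ teams, and each team shares an arbitrary utility function of the whole profile. This is a game with $b=k$: the aggregator outputs one random bit per team, with mean equal to that team's utility. In particular, $b=2$ includes all two-player games.
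\end{itemize}

Two lower bounds of Rubinstein~\cite{Rub16}, both for constant $\ve$, limit how far the theorem can be improved. General $n$-player binary-action games, which have $b=n$, require $2^{\Omega(n)}$ queries. So the exponent must be at least linear in $b$. Two-player games require time $m^{\log^{1-o(1)}m}$ under the Exponential Time Hypothesis for PPAD, so quasi-polynomial time should be expected even for $b=2$. For anonymous games with fixed $k$, the schemes of~\cite{DDKT16,DKS16} remain faster than ours.

\paragraph{Well-Supported Equilibria.}
Those schemes also return \emph{well-supported} equilibria, in which every action that is used is nearly optimal. The two notions of approximation are polynomially equivalent when $\ve$ is part of the input~\cite{DGP09}. For constant $\ve$, aggregative games separate them.

\begin{theorem}[Hardness]\label{thm:hard}
For every constant $\ve<1/2$, it is PPAD-hard to find an $\ve$-well-supported equilibrium of an $(n,129,2)$-aggregative game whose aggregator is a Boolean circuit.
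\end{theorem}

\noindent On the same games, Theorem~\ref{thm:algorithm} finds an $\ve$-Nash equilibrium in polynomial time for every constant $\ve>0$. Theorem~\ref{thm:hard} also rules out a running time polynomial in both $n$ and $1/\ve$, unless PPAD has randomized polynomial-time algorithms.

\paragraph{Additional Results: Private Types.}
In auctions and elections, a player's payoff usually depends on private information. Our method handles this when the types are independent.

\begin{theorem}[Bayesian Games]\label{thm:bayes}
Suppose that each player of an $(n,m,b)$-aggregative game has one of at most $m$ private types, which enters only her own payoff, and that the types are independent with known distributions. Then an ex ante $\ve$-Bayes--Nash equilibrium can be found, with probability at least $9/10$, in time $2^{\poly(b\log(nm)/\ve)}$.
\end{theorem}

\noindent This applies, for example, to every single-item auction format with polynomially many values, bids and prices, in which a bidder's payment is determined by her own bid, the winner and the price.

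\subsection{Approach}

\paragraph{Structure.}
Few players can be pivotal for a short outcome. This principle is familiar in economics~\cite{FLP98,AS00}, and we use an entropy form of it. It suggests announcing a forecast $Q$ of the outcome and recommending that everyone respond to $Q$. We allow a player to override her recommendation for a small fee. If the forecast is accurate, only pivotal players pay the fee, so the total probability of overriding is $O(b/\ve^3)$.

The forecast only has to be accurate on the functions $u_i(a,\cdot)$. As in minimax proofs of regularity lemmas~\cite{TTV09}, we introduce an auditor, who picks a distribution $\mu$ over these functions so as to expose the forecast's error. The forecast is a Gibbs response to $\mu$. Any fixed point of this system gives an approximate equilibrium.

The difficulty is that $\mu$ has about $nm$ coordinates, and it cannot be sparsified by sampling. All $n$ players react to the forecast, so a tiny change in $\mu$ can change the outcome completely, as it does when $f$ is a majority. Hence $\mu$ must already be sparse \emph{at the exact fixed point}. We achieve this by perturbing the auditor's payoffs once, before the fixed point is chosen, so that all of his best-response sets are small. The perturbation uses the exponential shifts of~\cite{MPX13,MPVX15}, and its role resembles that of the isolation lemma of~\cite{MVV87}. A cover appears only in a union bound. In particular, its elements need not be realized by strategy profiles.

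\paragraph{Computation.}
The profiles of Theorem~\ref{thm:structure} are defined by the payoff functions alone. So one short list contains an approximate equilibrium for every aggregator. We enumerate the list and test each profile by sampling.

\paragraph{Hardness.}
Two groups of players store adjacent nodes of an End-of-Line instance in an error-correcting code. One bit per group is enough to keep the stored symbols consistent, since a wrong symbol earns almost nothing and is therefore never used in a well-supported equilibrium. The numbers of active players in the two groups push the stored nodes along the line. The pattern of forward and backward motion follows Hirsch, Papadimitriou and Vavasis~\cite{HPV89}, and codes were used for a related purpose in~\cite{Rub16}.

\section{Preliminaries}

\subsection{Parameters}\label{sec:params}
We assume $m\ge2$, $b\ge1$ and $0<\ve<1$. We set
\[
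\eta=\frac{\ve}{25},\qquad M=2nm^2,\qquad \kappa=\frac b\eta,\qquad \beta=\frac{\ln m}{\eta},
\]
\[
d=9b\left\lceil\frac{8\ln^3(4M)}{\eta^2}\right\rceil,\qquad
t=\left\lceil\frac{2\ln(8M)}{\eta^2}\right\rceil,\qquad
s=\left\lceil\frac{tb}{\eta^3}\right\rceil,\qquad
D=\left\lceil\frac{8n\beta\kappa d}{\eta}\right\rceil.
\]

\subsection{Definitions}
We write $\Delta(X)$ for the set of distributions on a finite set $X$, and $\dtv$ for total variation distance. A function evaluated at a distribution denotes its expectation; for example, $u_i(a,Q)=\E_{\omega\sim Q}\,u_i(a,\omega)$.

For a mixed profile $\sigma$, let $P^\sigma$ be the distribution of the outcome. Let $P^\sigma_{i,a}$ be its distribution when player $i$ switches to action $a$. The payoff and the regret of this switch are
\[
y_{i,a}(\sigma)=u_i(a,P^\sigma_{i,a}),\qquad
\reg_{i,a}(\sigma)=y_{i,a}(\sigma)-\sum_{a'}\sigma_i(a')\,y_{i,a'}(\sigma).
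\]
Each regret is the expectation, under $\sigma$, of a fixed function of the action profile with values in $[-1,1]$.

\begin{definition}
A profile $\sigma$ is an \emph{$\ve$-Nash equilibrium} if $\reg_{i,a}(\sigma)\le\ve$ for all $i$ and $a$. It is an \emph{$\ve$-well-supported equilibrium} if $\sigma_i(a)>0$ implies $y_{i,a}(\sigma)\ge\max_{a'}y_{i,a'}(\sigma)-\ve$.
\end{definition}

\begin{definition}
The \emph{tests} are the functions $\pm u_i(a,\cdot)$ on $\Omega$, for all $i$ and $a\in A_i$. They form an indexed family $\T$ of size at most $M$. The \emph{forecast} associated with $\mu\in\Delta(\T)$ is the distribution
\[
Q_\mu(\omega)\ \propto\ \exp\Big(-\kappa\sum_{\phi\in\T}\mu_\phi\,\phi(\omega)\Big).
\]
\end{definition}

\begin{definition}\label{def:profile}
Player $i$'s \emph{smoothed best response} to $Q\in\Delta(\Omega)$ is uniform on $A_i$ with probability $\eta$. Otherwise, it picks $a$ with probability proportional to $\exp(\beta u_i(a,Q))$. Her \emph{recommendation} $\ell_i^\mu$ is her smoothed best response to $Q_\mu$.

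An \emph{override} $w$ consists of vectors $w_i\in\mathbb R_{\ge0}^{A_i}$ of mass $|w_i|=\sum_a w_{i,a}\le1$. Together, $\mu$ and $w$ define the profile
\[
\sigma^{\mu,w}_i=(1-|w_i|)\,\ell_i^\mu+w_i .
\]
\end{definition}

\section{Structure of Equilibria}\label{sec:structure}

This section establishes the following form of Theorem~\ref{thm:structure}.

\begin{theorem}\label{thm:struct}
Every $(n,m,b)$-aggregative game has a $10\eta$-Nash equilibrium $\sigma^{\mu,w}$ in which
\begin{enumerate}
\item $\mu$ has at most $d$ nonzero entries, all multiples of $1/D$; and
\item the entries of $w$ are multiples of $1/t$, and $\sum_i|w_i|\le s/t$.
\end{enumerate}
\end{theorem}

\noindent The second condition says that $w$ is described by a list of at most $s$ player--action pairs, with repetitions. The argument has three steps, whose proofs are in Appendix~\ref{app:structure}.

\paragraph{Step 1.}
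We first show that one small perturbation removes all large ties over a whole polytope.

\begin{lemma}[Uniform Isolation]\label{lem:isolation}
Let $J$ be an index set with $|J|\le M$, and let $V\subseteq[-1,1]^J$ have at most $4^b$ points. There is $\xi\in[0,\eta]^J$ such that, for every $v\in\conv V$, at most $d$ indices $j$ maximize $v_j+\xi_j$.
\end{lemma}

An arbitrarily small generic perturbation would only bound the number of ties in terms of the dimension of the polytope. A perturbation of size $\eta$ replaces the dimension by the logarithm of the number of vertices, up to a factor of $O(\log^3M/\eta^2)$.

\paragraph{Step 2.}
Next we take a fixed point. The auditor chooses tests that maximize the forecast's error plus the bonus $\xi$. Each player may override her recommendation at a fee of $8\eta$, but must follow it with probability at least $\eta$. The latter requirement ensures that the outcome reveals information about a player whenever her recommended actions are pivotal.

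\begin{lemma}\label{lem:fixed}
There are $\mu\in\Delta(\T)$ and an override $w$ such that
\begin{enumerate}
\item[(a)] $\mu$ has at most $d$ nonzero entries;
\item[(b)] $\sigma^{\mu,w}$ is an $8\eta$-Nash equilibrium;
\item[(c)] $\sum_i|w_i|\le b/(2\eta^3)$; and
\item[(d)] at most $mb/(2\eta^4)$ players have $w_i\ne0$.
\end{enumerate}
\end{lemma}

\paragraph{Step 3.}
Finally we discretize. Since $\mu$ has few nonzero entries, we can afford to record them with high precision. The override has small total mass, and each player's part of it can be sampled independently.

\begin{lemma}\label{lem:discretize}
Let $\mu,w$ be as in Lemma~\ref{lem:fixed}. There are $\hat\mu,\hat w$ satisfying the two conditions of Theorem~\ref{thm:struct} such that $\reg_{i,a}(\sigma^{\hat\mu,\hat w})\le\reg_{i,a}(\sigma^{\mu,w})+2\eta$ for all $i$ and $a$.
\end{lemma}

\noindent Lemmas~\ref{lem:fixed} and~\ref{lem:discretize} together give Theorem~\ref{thm:struct}.

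\section{Computing Equilibria}\label{sec:algorithm}

We now prove Theorem~\ref{thm:algorithm}. The algorithm is as follows.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{enumerate}
\item List all pairs $(\mu,w)$ that satisfy the two conditions of Theorem~\ref{thm:struct}.
\item For each pair, compute $Q_\mu$ and then $\sigma^{\mu,w}$ by summing over $\Omega$.
\item Estimate every regret of every listed profile to within $\eta$, by sampling action profiles and querying the aggregator.
\item Output a profile whose estimated regrets are all at most $11\eta$.
\end{enumerate}
\end{minipage}}
\end{center}

The list has length $N\le(M(D+1))^d\,(nm+1)^s$. Since $d=O(bL^3/\ve^2)$, $s=O(bL/\ve^5)$ and $\log(MD)=O(L)$, we have
\[
\log N=O\big(b(L^4/\ve^2+L^2/\ve^5)\big).
\]
By Hoeffding's inequality, $O(\log(nmN)/\eta^2)$ samples per regret make all estimates accurate with probability at least $9/10$. In that event, the profile of Theorem~\ref{thm:struct} passes the test, and every profile that passes is a $12\eta$-Nash equilibrium. Each profile takes time $\poly(n,m,2^b,1/\ve,\log N)$, which gives the first bound.

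For fixed $m$ and $b$ we use a different list. By Lemma~\ref{lem:fixed}(b) and (d), there is an $8\eta$-Nash equilibrium in which all but $O(1/\ve^4)$ players use the smoothed best response to some $Q\in\Delta(\Omega)$. Round $Q$, and the strategies of the remaining players, to a grid of width $1/\poly(n/\ve)$. By Fact~\ref{fact:softmax}, the grid can be chosen so that each strategy moves by at most $\eta/(2n)$ in total variation. Each regret then moves by at most $\eta$. There are $(n/\ve)^{O(1/\ve^4)}$ profiles of this form, and we test them as before. \qed

\section{Well-Supported Equilibria}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}. We reduce from the PPAD-complete problem End-of-Line (see~\cite{DGP09}). An instance is a directed graph on $\{0,1\}^k$ without loops and with in- and out-degrees at most one, given by successor and predecessor circuits. The vertex $o=0^k$ has an outgoing edge and no incoming edge. A solution is any other vertex of total degree one.

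\paragraph{Nodes and codewords.}
Subdivide every edge. The \emph{nodes of type 1} are the non-isolated vertices. The \emph{nodes of type 2} are the edges, each named by its tail. The neighbors $\suc(z)$ and $\pre(z)$ of a node $z$, when they exist, have the other type, are distinct, and are efficiently computable. Every node other than $o$ that lacks one of them is a solution.

We use a linear code $C$ over $\Sigma=\mathbb F_{128}$, of length $r=\Theta(k^2)$, in which distinct codewords agree in at most $r/64$ positions. To build it, take an extension field $F$ of $\Sigma$ with $128k\le|F|\le128^2k$, and regard a message in $\Sigma^k$ as a polynomial $p$ of degree less than $k$. Its codeword lists $\lambda(p(\alpha))$ for all $\alpha\in F$ and all $\Sigma$-linear maps $\lambda:F\to\Sigma$. Two distinct codewords agree in at most a fraction $k/|F|+1/128\le1/64$ of the positions.

\paragraph{The game.}
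There are two \emph{registers} $h\in\{1,2\}$, each consisting of $r$ players with action set $\Sigma\cup\{\bot\}$. We call the actions in $\Sigma$ \emph{symbols}. The \emph{load} $|x|$ of a register's content $x$ is the fraction of its players who play a symbol. The content of register $h$ \emph{fits} a node $z$ of type $h$ if each of its symbols agrees with $C(z)$. A content of load greater than $1/64$ fits at most one node, which can be found by linear algebra.

The outcome is a pair of bits $(f_1,f_2)$. A player in register $h$ receives $1/2$ for $\bot$, and $f_h$ for any symbol. To define $f_h$, let $x$ be the content of register $h$ and $x'$ the content of the other register. Then $f_h=1$ if and only if $x$ fits a node $z$ for which one of the following holds:
\begin{itemize}
\item[(R1)] $|x'|<0.1$, and ($|x|\ge0.4$ or $z=o$);
\item[(R2)] $|x'|\ge0.1$, $x'$ fits $\pre(z)$, and ($|x|\ge0.4$ or $|x'|\ge0.7$);
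\item[(R3)] $0.1\le|x'|\le0.6$, $x'$ fits $\suc(z)$, and ($|x|\ge0.4$ or $|x'|\ge0.3$ or $z=o$).
\end{itemize}
Such a node $z$ is $o$, or is decoded from $x$, or is a neighbor of the node decoded from $x'$. So a circuit for the aggregator can be built in polynomial time.

\paragraph{Equilibria.}
Fix an $\ve$-well-supported equilibrium, and let $a_h$ be the expected load of register $h$. By padding, we may assume that $r$ is large in terms of $\ve$, and $o(1)$ refers to $r\to\infty$. When we discuss register $h$, an event holds \emph{typically} if it has probability $1-o(1)$ whenever one player of that register switches to any fixed action. By Chebyshev's inequality, both loads are typically within $0.005$ of their expectations. We use two observations.

\begin{itemize}
\item Register $h$ is \emph{blocked} if typically $f_h=0$. Every symbol then earns $o(1)<1/2-\ve$, so $a_h=0$.
\item Register $h$ is \emph{driven} to $z$ if, typically, $f_h=1$ exactly when its content fits $z$. Symbols that disagree with $C(z)$ then earn $o(1)$ and are never played. Each player therefore earns $1-o(1)>1/2+\ve$ from her symbol of $C(z)$, so $a_h=1$.
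\end{itemize}

Call register $h$ \emph{live} if $a_h\ge0.08$. A live register stores a single node, as we prove in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:live}
If register $h$ is live, there is a node $z_h$ that its content fits with probability one. Typically, its content fits no other node.
\end{lemma}

We consider four cases.

\emph{Neither register is live.} Both loads are typically below $0.1$. By (R1), register 1 is driven to $o$, so $a_1=1$. This is a contradiction.

\emph{Both are live, and $z_1,z_2$ are not adjacent.} Typically only (R1) can apply. Register 2 is not blocked and $z_2\ne o$, so $a_2\ge0.39$. But then register 1 is blocked, a contradiction.

\emph{Both are live, and their nodes are $z$ and $\suc(z)$.} Call the register that stores $z$ the tail, and the other the head. Let $X,Y$ be the loads of the tail and the head, with expectations $\bar X,\bar Y$. Typically, a register's bit is $1$ exactly when its content fits its node and the following condition holds:
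\begin{align*}
\text{head:}\quad& Y\ge0.4\ \text{ or }\ X\ge0.7;\\
\text{tail:}\quad& Y\le0.6\ \text{ and }\ (X\ge0.4\text{ or }Y\ge0.3\text{ or }z=o).
\end{align*}
The tail is not blocked, so $\bar Y\le0.61$. The head is therefore not driven, which gives $\bar Y\le0.41$ and $\bar X\le0.71$. The head is not blocked either, so $\bar Y\ge0.39$ or $\bar X\ge0.69$. It follows that the tail is driven. Hence $\bar X=1$, a contradiction.

\emph{Exactly one register is live.} Let $z$ be its node and $a$ its expected load. The other load is typically below $0.1$, so (R1) governs the live register. It is driven if $z=o$ or $a>0.41$, and it is blocked if $z\ne o$ and $a<0.39$. This leaves two possibilities.
\begin{itemize}
\item $a=1$. If $\suc(z)$ existed, (R2) would drive the other register to it. So $z$ has no successor, and in particular $z\neq o$.
\item $z\ne o$ and $0.39\le a\le0.41$. If $\pre(z)$ existed, (R3) would drive the other register to it. So $z$ has no predecessor.
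\end{itemize}
Either way, $z$ is a solution. At least $0.39r$ players have their symbol of $C(z)$ in their support, and no other symbol is used in that register. So $z$ can be decoded from the equilibrium in polynomial time. \qed

\paragraph{Dependence on $\ve$.}
We finish with the usual conversion between the two notions~\cite{DGP09}. Given a $\frac1{100n}$-Nash equilibrium, estimate every $y_{i,a}$ to within $0.01$ by sampling. Delete each action whose estimate is more than $0.1$ below its player's best estimate, and renormalize. Deleted actions are more than $0.08$ from optimal, so each player loses mass at most $\frac1{8n}$, and each $y_{i,a}$ moves by at most $1/8$. The remaining actions were within $0.12$ of optimal, so the result is $0.37$-well-supported. Thus finding a $\frac1{100n}$-Nash equilibrium of these games is PPAD-hard under randomized reductions.

\section{Games with Private Types}\label{sec:bayes}

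Player $i$ now draws a type $\tau$, independently of the others, and receives $u_i(\tau,a,\omega)$. A strategy $\sigma_i$ assigns a distribution $\sigma_i(\cdot\mid\tau)$ to each type. The outcome depends on $\sigma_i$ only through its \emph{marginal} $x_i=\E_\tau\,\sigma_i(\cdot\mid\tau)$. Put $y_{i,\tau,a}(x)=u_i(\tau,a,P^x_{i,a})$. For any vector $y$ indexed by triples $(i,\tau,a)$, define
\[
\reg_i(\sigma_i;y)=\E_\tau\Big[\max_a y_{i,\tau,a}-\sum_a\sigma_i(a\mid\tau)\,y_{i,\tau,a}\Big].
\]
This quantity is affine in $\sigma_i$, and $2$-Lipschitz in $y$ for the sup norm. A profile with marginals $x$ is an \emph{ex ante $\ve$-Bayes--Nash equilibrium} if $\reg_i(\sigma_i;y(x))\le\ve$ for all $i$.

The fixed point of Section~\ref{sec:structure} carries over. The new difficulty is that an override is a map from types to actions, and such a map has no short description. We treat two kinds of players separately. A player who rarely overrides can do so without looking at her type. The other players are few. For them, we guess sparse approximations to the marginals and recover strategies by linear programming. The proof of Theorem~\ref{thm:bayes} is in Appendix~\ref{app:bayes}.

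\begin{thebibliography}{CKRW15}\small

\bibitem[AS00]{AS00} N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econom. Theory}, 92, 2000.

\bibitem[Alt94]{Alt94} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.}, 199, 1994.

\bibitem[AS13]{AS13} Y. Azrieli and E. Shmaya. Lipschitz games. \emph{Math. Oper. Res.}, 38, 2013.

\bibitem[BBP14]{BBP14} Y. Babichenko, S. Barman, and R. Peretz. Simple approximate equilibria in large games. In \emph{EC}, 2014.

\bibitem[CDS17]{CDS17} Y. Cheng, I. Diakonikolas, and A. Stewart. Playing anonymous games using simple strategies. In \emph{SODA}, 2017.

\bibitem[CKRW15]{CKRW15} R. Cummings, M. Kearns, A. Roth, and Z. S. Wu. Privacy and truthful equilibrium selection for aggregative games. In \emph{WINE}, 2015.

\bibitem[DDKT16]{DDKT16} C. Daskalakis, A. De, G. Kamath, and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. In \emph{STOC}, 2016.

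\bibitem[DGP09]{DGP09} C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.}, 39, 2009.

\bibitem[DKT15]{DKT15} C. Daskalakis, G. Kamath, and C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. In \emph{FOCS}, 2015.

\bibitem[DP07]{DP07} C. Daskalakis and C. Papadimitriou. Computing equilibria in anonymous games. In \emph{FOCS}, 2007.

\bibitem[DP08]{DP08} C. Daskalakis and C. Papadimitriou. Discretized multinomial distributions and Nash equilibria in anonymous games. In \emph{FOCS}, 2008.

\bibitem[DKS16]{DKS16} I. Diakonikolas, D. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In \emph{STOC}, 2016.

\bibitem[FLP98]{FLP98} D. Fudenberg, D. Levine, and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory}, 79, 1998.

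\bibitem[HPV89]{HPV89} M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 5, 1989.

\bibitem[Hoe63]{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[KM02]{KM02} M. Kearns and Y. Mansour. Efficient Nash computation in large population games with bounded influence. In \emph{UAI}, 2002.

\bibitem[LMM03]{LMM03} R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In \emph{EC}, 2003.

\bibitem[LOW20]{LOW20} K. Liu, N. Oudjane, and C. Wan. Approximate Nash equilibria in large nonconvex aggregative games. arXiv:2011.12604, 2020.

\bibitem[MPVX15]{MPVX15} G. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. In \emph{SPAA}, 2015.

\bibitem[MPX13]{MPX13} G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

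\bibitem[MVV87]{MVV87} K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.

\bibitem[Rub16]{Rub16} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.

\bibitem[TTV09]{TTV09} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\end{thebibliography}

\appendix

\section{Useful Tools}

The statements in this appendix are known. We include their short proofs.

\subsection{Exponential Weights}

\begin{fact}\label{fact:softmax}
Let $X$ be finite and $\gamma>0$. For $h:X\to\mathbb R$, let $p_h\in\Delta(X)$ be proportional to $e^{\gamma h}$. Then
\[
h(p_h)\ge\max h-\frac{\ln|X|}{\gamma}
\qquad\text{and}\qquad
\dtv(p_h,p_{h'})\le2\gamma\|h-h'\|_\infty .
\]
\end{fact}
\begin{proof}
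Writing $H$ for entropy in nats, we have $\gamma h(p_h)+H(p_h)=\ln\sum_xe^{\gamma h(x)}\ge\gamma\max h$, and $H(p_h)\le\ln|X|$. For the second bound, put $\alpha=\gamma\|h-h'\|_\infty$. Then $p_{h'}\ge e^{-2\alpha}p_h$ pointwise, so the distance is at most $1-e^{-2\alpha}\le2\alpha$.
\end{proof}

\subsection{Sampling}

\begin{lemma}[Maurey's argument; see \cite{Alt94}]\label{lem:maurey}
Let $V\subseteq[-1,1]^J$ be finite, let $|J|\le N$, and let $\alpha>0$. Every $v\in\conv V$ is within $\alpha$, in the sup norm, of an average of $\lceil2\ln(4N)/\alpha^2\rceil$ points of $V$.
\end{lemma}
\begin{proof}
Draw the points independently from a distribution on $V$ with mean $v$. By Hoeffding's inequality, each coordinate of their average errs by more than $\alpha$ with probability at most $1/(2N)$.
\end{proof}

An inequality of the next kind was used for games in~\cite{BBP14}. The proof below is Hoeffding's argument for $U$-statistics~\cite{Hoe63}.

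\begin{lemma}\label{lem:product}
Let $\pi=\pi_1\times\dots\times\pi_n$ be a product distribution on a finite set, and let $F$ take values in $[-1,1]$. Independently for each $i$, let $\hat\pi_i$ be the empirical distribution of $t$ independent draws from $\pi_i$, and let $\hat\pi=\hat\pi_1\times\dots\times\hat\pi_n$. Then
\[
\Pr[F(\hat\pi)>F(\pi)+\eta]\le e^{-t\eta^2/2}\le\frac1{8M}.
\]
\end{lemma}
\begin{proof}
Let $Z_{i,j}$, for $j\in\mathbb Z_t$, be the draws from $\pi_i$. Then $F(\hat\pi)$ is the average, over $c\in\mathbb Z_t^n$, of
\[
\frac1t\sum_{j\in\mathbb Z_t}F(Z_{1,j+c_1},\dots,Z_{n,j+c_n}).
\]
For fixed $c$, the $t$ terms are independent with mean $F(\pi)$. Convexity and Hoeffding's lemma give $\E\,e^{\theta(F(\hat\pi)-F(\pi))}\le e^{\theta^2/(2t)}$. Apply Markov's inequality with $\theta=t\eta$.
\end{proof}

\subsection{Pivotal Players}

\begin{lemma}\label{lem:pivotal}
For every mixed profile $\sigma$,
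\[
\sum_i\sum_a\sigma_i(a)\,\dtv(P^\sigma_{i,a},P^\sigma)^2\le b/2 .
\]
\end{lemma}
\begin{proof}
Let $X_1,\dots,X_n$ be the actions and $\omega$ the outcome. The actions are independent, so
\[
\sum_iI(X_i;\omega)\le I(X_1,\dots,X_n;\omega)\le b\ln2 .
\]
Moreover, $I(X_i;\omega)=\sum_a\sigma_i(a)\,\mathrm{KL}(P^\sigma_{i,a}\,\|\,P^\sigma)$. Now apply Pinsker's inequality, $\mathrm{KL}\ge2\dtv^2$.
\end{proof}

\section{Details from Section~\ref{sec:structure}}\label{app:structure}

\subsection{Uniform Isolation}

\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
We may assume $|J|>d$. Let $\rho=\eta/\ln(4M)$, and let the $\xi_j$ be independent exponential variables with mean $\rho$. The probability that some $\xi_j$ exceeds $\eta$ is at most $Me^{-\eta/\rho}=1/4$.

Call $z\in\mathbb R^J$ \emph{crowded} if more than $d$ of the numbers $X_j=z_j+\xi_j$ are within $\rho$ of their maximum. We claim that, for each fixed $z$,
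\begin{equation}\label{eq:crowded}
\Pr[z\text{ is crowded}]\le(1-1/e)^d\le e^{-d/3}.
\end{equation}
This is the tail bound for exponential shifts from~\cite{MPVX15}. To prove it, note that the $X_j$ are almost surely distinct. Condition on the set $I$ of indices of the $d$ largest, and on all $X_j$ with $j\notin I$. Let $x$ be the largest of the latter. The variables $X_j$ with $j\in I$ are then independent, and each is conditioned only to exceed $x$. By memorylessness, each is distributed as $\max(x,z_j)$ plus an exponential variable with mean $\rho$. If $z$ is crowded, all $d$ of them are at most $x+\rho$. For each one, this has probability at most $1-1/e$, which proves~\eqref{eq:crowded}.

Let $q=\lceil8\ln^3(4M)/\eta^2\rceil$, so that $d=9bq$. Let $\mathcal C$ be the set of averages of $q$ points of $V$. It has at most $4^{bq}$ elements. By Lemma~\ref{lem:maurey}, every point of $\conv V$ is within $\rho/2$ of $\mathcal C$ in the sup norm. By~\eqref{eq:crowded}, the probability that some point of $\mathcal C$ is crowded is at most $(4/e^3)^{bq}<1/4$. We can therefore fix $\xi\in[0,\eta]^J$ for which no point of $\mathcal C$ is crowded.

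Given $v\in\conv V$, choose $z\in\mathcal C$ with $\|v-z\|_\infty\le\rho/2$. Every index that maximizes $v_j+\xi_j$ brings $z_j+\xi_j$ within $\rho$ of its maximum. There are at most $d$ such indices.
\end{proof}

\subsection{The Fixed Point}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Apply Lemma~\ref{lem:isolation} to
\[
V=\big\{(\phi(\omega)-\phi(\omega'))_{\phi\in\T}\ :\ \omega,\omega'\in\Omega\big\}\subseteq[-1,1]^{\T},
\]
and let $\xi$ be the resulting vector. Let $W$ be the set of overrides with $|w_i|\le1-\eta$ for all $i$. For $(\mu,w)\in\Delta(\T)\times W$ and $\sigma=\sigma^{\mu,w}$, define
\[
v_\phi=\phi(Q_\mu)-\phi(P^\sigma),\qquad
g_{i,a}=y_{i,a}(\sigma)-\sum_{a'}\ell_i^\mu(a')\,y_{i,a'}(\sigma).
\]
Thus $v$ is the forecast's error, and $g_{i,a}$ is player $i$'s gain from playing $a$ instead of her recommendation. Both are continuous in $(\mu,w)$, and $v\in\conv V$.

Map $(\mu,w)$ to the set of pairs $(\mu',w')\in\Delta(\T)\times W$ such that
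\[
\mu'\text{ maximizes }\sum_\phi\mu'_\phi\,(v_\phi+\xi_\phi),
\qquad
w'\text{ maximizes }\sum_{i,a}w'_{i,a}\,(g_{i,a}-8\eta).
\]
This correspondence is defined on a compact convex set. It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\mu,w)$, which we now analyze. Write $Q=Q_\mu$, $P=P^\sigma$ and $\ell_i=\ell_i^\mu$.

\emph{Part (a).} The distribution $\mu$ is supported on the maximizers of $v_\phi+\xi_\phi$. There are at most $d$ of these.

\emph{Part (b).} By the optimality of $w$,
\begin{equation}\label{eq:fee}
w_{i,a}>0\quad\Longrightarrow\quad g_{i,a}\ge8\eta .
\end{equation}
Let $g_i=\max_ag_{i,a}\le1$. The largest regret of player $i$ equals $g_i-\sum_aw_{i,a}g_{i,a}$. If $g_i\le8\eta$, this is at most $8\eta$ by~\eqref{eq:fee}. If $g_i>8\eta$, then $w_i$ has mass $1-\eta$ and is supported on maximizers of $g_{i,a}$. The regret is then $\eta g_i\le\eta$.

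\emph{Part (c).} We first show that the forecast is accurate. Fact~\ref{fact:softmax}, applied to $-\sum_\phi\mu_\phi\phi$, gives $\sum_\phi\mu_\phi v_\phi\le(b\ln2)/\kappa\le\eta$. Hence, for every test $\psi$,
\[
v_\psi\le v_\psi+\xi_\psi\le\sum_\phi\mu_\phi(v_\phi+\xi_\phi)\le2\eta .
\]
The tests come with both signs, so $|u_i(a,Q)-u_i(a,P)|\le2\eta$ for all $i$ and $a$.

Let $\delta_{i,a}=\dtv(P^\sigma_{i,a},P)$ and $\bar\delta_i=\sum_a\ell_i(a)\delta_{i,a}$. The last bound gives
\[
|y_{i,a}(\sigma)-u_i(a,Q)|\le2\eta+\delta_{i,a}.
\]
By Fact~\ref{fact:softmax} and Definition~\ref{def:profile}, we also have $\sum_a\ell_i(a)u_i(a,Q)\ge\max_au_i(a,Q)-2\eta$. Combining the two,
\begin{equation}\label{eq:gain}
g_{i,a}\le6\eta+\delta_{i,a}+\bar\delta_i .
\end{equation}
By~\eqref{eq:fee} and~\eqref{eq:gain}, $w_{i,a}>0$ implies $\delta_{i,a}+\bar\delta_i\ge2\eta$, and hence $\delta_{i,a}^2+\bar\delta_i^2\ge2\eta^2$.

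Now $\sigma_i\ge w_i$ and $\sigma_i\ge\eta\ell_i$ pointwise. So Lemma~\ref{lem:pivotal} and Jensen's inequality give
\begin{equation}\label{eq:budget}
\sum_{i,a}w_{i,a}\delta_{i,a}^2\le\frac b2,
\qquad
\sum_i\bar\delta_i^2\le\frac b{2\eta}.
\end{equation}
Since $|w_i|\le1$, we conclude that
\[
2\eta^2\sum_i|w_i|\ \le\ \sum_{i,a}w_{i,a}\big(\delta_{i,a}^2+\bar\delta_i^2\big)\ \le\ \frac b2+\frac b{2\eta}\ \le\ \frac b\eta .
\]

\emph{Part (d).} If $w_i\ne0$, then $\delta_{i,a}+\bar\delta_i\ge2\eta$ for some $a$, so $\max_a\delta_{i,a}\ge\eta$. Every action has $\sigma_i(a)\ge\eta\ell_i(a)\ge\eta^2/m$. Such a player therefore contributes at least $\eta^4/m$ to the sum in Lemma~\ref{lem:pivotal}.
\end{proof}

\subsection{Discretizing the Parameters}

\begin{proof}[Proof of Lemma~\ref{lem:discretize}]
Let $\pi_i$ be the distribution on $A_i\cup\{*\}$ that gives mass $w_{i,a}$ to $a$ and mass $1-|w_i|$ to $*$. We interpret $*$ as the instruction to draw an action from $\ell_i^\mu$. Each regret of $\sigma^{\mu,w}$ is then the expectation, under $\pi$, of a function with values in $[-1,1]$.

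Draw $t$ samples from each $\pi_i$, and let $\hat w_{i,a}$ be the empirical frequency of $a$. By Lemma~\ref{lem:product}, the probability that some regret increases by more than $\eta$ is at most $nm/(8M)<1/4$. The expected number of samples other than $*$ is $t\sum_i|w_i|\le s/2$. So, with probability at least $1/2$, there are at most $s$ of them. Fix samples for which both conclusions hold.

Next, round each nonzero entry of $\mu$ up or down to a multiple of $1/D$, keeping the sum equal to one. The result $\hat\mu$ satisfies $\|\hat\mu-\mu\|_1\le d/D$. Two applications of Fact~\ref{fact:softmax} give
\begin{equation}\label{eq:round}
\dtv(Q_{\hat\mu},Q_\mu)\le\frac{2\kappa d}{D},
\qquad
\dtv(\ell_i^{\hat\mu},\ell_i^\mu)\le\frac{4\beta\kappa d}{D}\le\frac{\eta}{2n}.
\end{equation}
The action profiles drawn from $\sigma^{\hat\mu,\hat w}$ and $\sigma^{\mu,\hat w}$ are thus within $\eta/2$ in total variation. Their regrets differ by at most $\eta$.
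\end{proof}

\section{Details from Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:live}]
Some player $p$ of the register has a symbol in her support, and that symbol earns at least $1/2-\ve$. Since $f_h=1$ requires the content to fit a node, the symbols of the register's other players fit a common node with probability at least $1/2-\ve$.

Split these other players into two groups, each of which plays at least $0.039r$ symbols in expectation. This is possible for large $r$ because $a_h\ge0.08$. With probability $1-o(1)$, each group plays at least $0.03r$ symbols. Let $\pi_j(z)$ be the probability that group $j$ plays at least $0.03r$ symbols and that all of them agree with $C(z)$. Since $0.03>1/64$, we have $\sum_z\pi_2(z)\le1$. The groups are independent, so
\[
\max_z\pi_1(z)\ \ge\ \sum_z\pi_1(z)\pi_2(z)\ \ge\ \tfrac12-\ve-o(1).
\]
Choose $z_h$ with $\pi_1(z_h)\ge c$, where $c=(1/2-\ve)/2$.

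For a player $j$ in the first group, let $e_j$ be the probability that she plays a symbol that disagrees with $C(z_h)$. Then $c\le\prod_j(1-e_j)\le\exp(-\sum_je_j)$, so $\sum_je_j\le\ln(1/c)=O(1)$. By Markov's inequality, with probability $1-o(1)$ the first group plays at least $0.025r$ symbols that agree with $C(z_h)$. More than $r/64$ of them survive a deviation by one player. So, typically, the content fits no node other than $z_h$.

It follows that any symbol disagreeing with $C(z_h)$, played by any player of the register, earns $o(1)$. Such symbols are not in the support, so the content fits $z_h$ with probability one.
\end{proof}

\section{Details from Section~\ref{sec:bayes}}\label{app:bayes}

We prove Theorem~\ref{thm:bayes}.

\subsection{The Fixed Point}

Repeat the proof of Lemma~\ref{lem:fixed} with the following changes. The tests are $\pm u_i(\tau,a,\cdot)$, and there are still at most $M$ of them. The recommendation $\ell_i^\mu(\cdot\mid\tau)$ is the smoothed best response of type $\tau$ to $Q_\mu$. The override $w_i$ is a measure, of mass at most $1-\eta$, on maps $c$ from types to actions. We put
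\[
g_{i,c}=\E_\tau\Big[y_{i,\tau,c(\tau)}-\sum_a\ell^\mu_i(a\mid\tau)\,y_{i,\tau,a}\Big],
\]
\[
\delta_{i,c}=\E_\tau\,\delta_{i,c(\tau)},\qquad
\bar\delta_i=\E_\tau\sum_a\ell^\mu_i(a\mid\tau)\,\delta_{i,a}.
\]
Inequality~\eqref{eq:gain} holds for each type. Averaging over types gives $g_{i,c}\le6\eta+\delta_{i,c}+\bar\delta_i$. Both inequalities in~\eqref{eq:budget}, with $c$ in place of $a$, follow from Jensen's inequality and Lemma~\ref{lem:pivotal} applied to the marginals. The rest of the proof of parts (a)--(c) is unchanged.

We obtain $\mu$ with at most $d$ nonzero entries, an override with $\sum_i|w_i|\le b/(2\eta^3)$, and a profile $\sigma^*$. Let $x^*$ be its marginals and $y^*=y(x^*)$. Then $\reg_i(\sigma_i^*;y^*)\le8\eta$ for all $i$.

Call player $i$ \emph{heavy} if $|w_i|>\eta$, and \emph{light} otherwise. The set $H$ of heavy players has size at most $K=\lceil b/(2\eta^4)\rceil$. A light player has $|w_i|<1-\eta$, so optimality of $w$ gives $\max_cg_{i,c}\le8\eta$. Equivalently, $\reg_i(\ell_i^\mu;y^*)\le8\eta$.

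\subsection{Light Players}

Keep the heavy players at $\sigma^*$. For a light player $i$, let $\bar w_{i,a}=\sum_cw_{i,c}\Pr_\tau[c(\tau)=a]$. If she plays each $a$ with probability $\bar w_{i,a}$ regardless of her type, and otherwise follows $\ell_i^\mu$, then her marginal is still $x_i^*$.

Sample $\hat w_i$ from $\bar w_i$ as in the proof of Lemma~\ref{lem:discretize}. Apply Lemma~\ref{lem:product} to the functions $\pm y_{j,\tau,a}$, and to the indicator that player $i$ overrides, for each light $i$. These are at most $2M$ functions. So with probability at least $3/4$, every $y_{j,\tau,a}$ moves by at most $\eta$ and every light player has $|\hat w_i|\le2\eta$. With probability at least $1/2$, at most $s$ samples differ from $*$. Fix samples with all of these properties, and replace $\mu$ by its rounding $\hat\mu$ in the light players' recommendations.

Let $\sigma_i$ be the resulting strategy of a light player $i$. Let $y^\circ$ be the payoff vector when the light players use these strategies and the heavy players use $\sigma^*$. By~\eqref{eq:round}, which holds for each type,
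\begin{equation}\label{eq:light}
\reg_i(\sigma_i;y^*)\le11\eta\quad(i\notin H),
\qquad
\|y^\circ-y^*\|_\infty\le2\eta .
\end{equation}
The algorithm enumerates $H$, $\hat\mu$ and $\hat w$.

\subsection{Heavy Players}

Fix the light strategies. Then $y_{j,\tau,a}$ is the expectation, under the heavy players' marginals, of a function $Y_{j,\tau,a}:\prod_{i\in H}A_i\to[0,1]$. These functions have at most $nm^{K+2}$ values in total. The algorithm estimates each value to within $\eta$ by sampling, obtaining functions $\hat Y_{j,\tau,a}$ with values in $[0,1]$.

For $i\in H$, call two distributions on $A_i$ \emph{similar} if their expectations of $\hat Y_{j,\tau,a}(\cdot,z)$ differ by at most $\eta/K$, for all $(j,\tau,a)$ and all pure profiles $z$ of the other heavy players. Replacing every heavy marginal by a similar one, one player at a time, changes each expectation of $\hat Y$ by at most $\eta$. By Lemma~\ref{lem:maurey}, each $x_i^*$ is similar to the uniform distribution $x_i'$ on some multiset of $\lceil2K^2\ln(4nm^{K+2})/\eta^2\rceil$ actions.

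The algorithm enumerates these multisets. For each choice, it computes the expectation $y'$ of $\hat Y$ under $(x_i')_{i\in H}$. For each $i\in H$, it then solves a linear program for a strategy $\sigma_i$ such that
\[
\text{the marginal of }\sigma_i\text{ is similar to }x_i',
\qquad
\reg_i(\sigma_i;y')\le16\eta .
\]
If all the programs are feasible, their solutions and the light strategies form a candidate profile.

For the correct guesses, $\|y'-y^\circ\|_\infty\le2\eta$, and so $\|y'-y^*\|_\infty\le4\eta$ by~\eqref{eq:light}. Thus $\sigma_i^*$ is feasible for the $i$th program. Whichever solutions are returned, the candidate's true payoff vector $y$ satisfies $\|y-y'\|_\infty\le2\eta$, and hence $\|y-y^*\|_\infty\le6\eta$. Heavy players therefore have regret at most $16\eta+4\eta=20\eta$. Light players have regret at most $11\eta+12\eta=23\eta$.

Finally, the algorithm estimates each candidate's payoff vector to within $\eta/2$, which determines its regrets to within $\eta$. It outputs a candidate whose estimated regrets are at most $24\eta$. Such a candidate exists, and its true regrets are at most $25\eta=\ve$.

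The number of guesses and the sizes of the linear programs are $2^{\poly(b\log(nm)/\ve)}$. Within the same time bound, all estimates can be made accurate simultaneously with probability at least $9/10$. \qed

\end{document}
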